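# Instability of Unmatched Cone-Beam Projectors and a Consistent Stabilization of a Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for algorithms with a mismatched adjoint rest on positivity properties of the product $BR$ of a backprojector and a projector. We show that these properties fail for the line-length projector and voxel-driven backprojector of cone-beam Computed Tomography (CT) once the voxel size $h$ is small. Our setting is a smooth source curve whose tangents miss the object, a rotating untruncated flat detector whose pitch is any fixed multiple of $h$, and at least $c/h$ equispaced views. We compute the asymptotic share of $\sum_i|\lambda_i(BR)|^2$ carried by the left half-plane and prove that it is always positive. For every $\varepsilon>0$ and small $h$, some eigenvalue has real part below $-h^{1/2+\varepsilon}$, so the unpenalized iteration diverges for every step size and almost all data. For the circular scan, the Tikhonov shift that restores monotonicity stays bounded away from zero. Finally, a penalty concentrated on fine scales makes the mismatched Condat-Vũ algorithm converge. For Mosco-convergent regularizers with uniformly bounded domains, its outputs cluster weakly at minimizers of the unperturbed continuous problem.

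**Key words.** Adjoint mismatch, cone-beam CT, primal-dual algorithms, eigenvalue asymptotics, monotone operators.

**AMS subject classifications.** 65R32, 44A12, 65K10, 47H05, 15A18

## 1. Introduction

Iterative CT reconstruction applies a discrete projector $R$ and a discrete backprojector $B$ at every step. A common choice computes $R$ by tracing rays through voxels [15] and $B$ by interpolating the data at the projections of the voxel centers. Both operations suit parallel hardware, but $B\neq R^*$.

The effect of this mismatch is well understood in conditional form. Unmatched linear iterations require the nonzero eigenvalues of $BR$ to have positive real parts [16, 7], and a scalar shift can enforce this [6]. Chouzenoux, Contreras, Pesquet, and Savanier [5] proved convergence of the mismatched Condat-Vũ and Loris-Verhoeven algorithms when $BR+\kappa\,\mathrm{Id}$ is cocoercive. Other schemes have been treated under strong convexity [12, 13] and semimonotonicity [14]. In these works, the relevant spectral quantities are inputs, to be estimated numerically for each scanner (see also [4]).

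A separate literature studies the operators as discretizations. For planar transforms, Bredies and Huber [3] proved norm convergence of pixel-driven operators when pixels are asymptotically smaller than detector bins. Huber [10] proved strong convergence of the ray-driven projector and pixel-driven backprojector at comparable resolutions. Such results do not determine the sign of the small eigenvalues of $BR$. They leave open whether the divergence observed in [5, 6] is an accident of particular grids, and whether the shift can be dropped at high resolution.

We address these questions in three dimensions, for all scans satisfying Assumption 2.1. There are three results.

1. The pair is unstable at every sufficiently fine resolution, whatever the ratio of detector pitch to voxel size. Theorem 3.5 gives exact asymptotics for the unstable part of the spectrum, and Theorem 3.6 bounds the leftmost eigenvalue.
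2. For the circular scan, the shift required in [5] does not tend to zero (Theorem 4.1). Its bias therefore survives refinement.
3. A different quadratic term restores convergence and vanishes in the continuous limit (Theorem 5.2).

The instability comes from the negative lobes of the Fourier transform of a voxel. They are amplified on planes tangent to the source curve, whose special role for the continuous transform is known from microlocal analysis [8]. These planes contribute a logarithm to the Hilbert-Schmidt norm of $RB$, against which its skew part is negligible. We then pass to eigenvalues by an argument for nearly Hermitian matrices due to Kahan [11], used for discretized differential operators in [2].

Section 2 introduces the operators. Section 3 studies their spectrum, section 4 the scalar shift, and section 5 the stabilized algorithm.

## 2. Preliminaries

### 2.1. Notation and background

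We set $\operatorname{sinc}r=\sin(\pi r)/(\pi r)$, $r_\pm=\max\{\pm r,0\}$, and $\widehat K(\eta)=\int K(u)e^{-2\pi i\eta\cdot u}du$. For $v\in\mathbb R^2$, $v^\perp$ is its rotation by a right angle and $\langle v\rangle=(1+|v|^2)^{1/2}$. The subscript HS marks the Hilbert-Schmidt norm and inner product. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ are independent of $h$, of the views, and of the rays.

A linear operator $L$ is monotone if $\langle Lf,f\rangle\ge0$ for all $f$, and $\gamma$-cocoercive if $\langle Lf,f\rangle\ge\gamma\|Lf\|^2$.

### 2.2. Problem statement

The object occupies the closed unit ball $\Omega\subset\mathbb R^3$. Let $I$ be $[0,1]$ or $\mathbb R/\mathbb Z$. A view $\varphi\in I$ has a source $a(\varphi)$ and a detector orientation $O(\varphi)\in SO(3)$. The depth $t$ and the projection $v=\pi_\varphi x\in\mathbb R^2$ of a point $x$ are defined by
$$O(\varphi)(x-a(\varphi))=t\,(v,1).$$
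We call $(v,t)$ the coordinates of $x$ in this view. Let $X_\varphi f(v)$ be the integral of $f$ along the ray with projection $v$. Then $X_\varphi^*g=w_\varphi\cdot(g\circ\pi_\varphi)$, where $w_\varphi=\langle v\rangle/t^2$. The views together define $X:L^2(\Omega)\to L^2(I\times\mathbb R^2)$.

**Assumption 2.1.**

(i) The maps $a$ and $O$ are smooth, $a$ is injective, and $\dot a$ and $\dot O$ never vanish.

(ii) All depths are positive on $\Omega$, and no tangent line to the source curve meets $\Omega$.

(iii) The detector nodes are $v_p=\Delta(p+o_\varphi)$, $p\in\mathbb Z^2$, with arbitrary offsets $o_\varphi$ and $\Delta=\rho h$ for a fixed $\rho>0$. The detector covers a neighborhood of the shadow of $\Omega$.

(iv) The measured views are $0,1/Q,\dots,(Q-1)/Q$, where $Q\ge c_0/h$ for a fixed $c_0>0$.

Circles, circular arcs, and helical arcs around $\Omega$, with the detector facing the axis, satisfy (i) and (ii).

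Let $\mathcal C=[-\frac12,\frac12[^3$. The voxels are $x_j+h\mathcal C$, where $x_j$ runs over the points in $\Omega$ of a translate of $h\mathbb Z^3$. Images are constant on voxels and carry the $L^2$ norm. Data in one view have squared norm $\Delta^2\sum_p|y_p|^2$, which is averaged over the views. With $\Lambda(u)=(1-|u_1|)_+(1-|u_2|)_+$, set
$$T^R_{\varphi,p}(x)=h^{-3}X_\varphi 1_{x+h\mathcal C}(v_p),\qquad T^B_{\varphi,p}(x)=\Delta^{-2}w_\varphi(x)\,\Lambda\Big(\frac{\pi_\varphi x-v_p}{\Delta}\Big).$$
The projector $R=(R_\varphi)_\varphi$ and the backprojector $By=Q^{-1}\sum_\varphi B_\varphi y_\varphi$ are given by
$$(R_\varphi f)_p=h^3\sum_jT^R_{\varphi,p}(x_j)f_j,\qquad (B_\varphi y)_j=\Delta^2\sum_pT^B_{\varphi,p}(x_j)y_p .$$
Thus $R$ integrates voxel images exactly along rays, and $B$ uses bilinear interpolation with the weight of the exact adjoint.

To minimize $\frac12\|Rf-y\|^2+F(f)+G(Df)$, with $F,G$ convex and $D$ linear, the mismatched Condat-Vũ algorithm of [5] computes
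$$\begin{aligned}f_{n+1}&=\operatorname{prox}_{\tau F}\big(f_n-\tau((BR+S)f_n-By+D^*\zeta_n)\big),\\ \zeta_{n+1}&=\operatorname{prox}_{\sigma G^*}\big(\zeta_n+\sigma D(2f_{n+1}-f_n)\big).\end{aligned}\tag{2.1}$$
Here $S$ is a positive semidefinite stabilizer, equal to $\kappa\,\mathrm{Id}$ in [5].

### 2.3. Sums over tubes

The *tube* of a ray is the set of points near $\Omega$ with $|\pi_\varphi x-v_p|\le Ch$, for a large constant $C$. Both kernels are $O(h^{-2})$ and supported in the tube, and the tubes of one view have bounded overlap. If each tube meets the support of $f$ along a length $O(\ell)$, where $\ell\ge h$, the Cauchy-Schwarz inequality gives
$$\|R_\varphi f\|^2+\|B_\varphi^*f\|^2\lesssim\ell\,\|f\|^2.\tag{2.2}$$
In particular, $R$ and $B$ are uniformly bounded. Note also that $T^R_{\varphi,p}$, a chord length of a cube, has convex superlevel sets, and that
$$\int T^B_{\varphi,p}\,\chi\,dx=\int\Lambda(u)\,X_\varphi\chi(v_p+\Delta u)\,du.\tag{2.3}$$

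**Lemma 2.2.** *Let $\ell\ge h$ and $N\ge1$, and let the unit vector $\omega$ satisfy*
$$|k\cdot\omega|\ge Nh/\ell\quad\text{for all }k\in\mathbb Z^3\text{ with }0<|k|\le N.\tag{2.4}$$
*Let $U$ be a convex subset of a cylinder with direction $\omega$, radius $O(h)$, and length $O(\ell)$. If $\chi$ is Lipschitz and $|\chi|+\ell|\omega\cdot\nabla\chi|+h|\nabla\chi|\lesssim1$ on the cylinder, then, summing over a translate of $h\mathbb Z^3$,*
$$\Big|h^3\sum_{x_j\in U}\chi(x_j)-\int_U\chi\Big|\lesssim \frac{h^2\ell}{N}.$$
*The same holds after multiplying $\chi$ by a nonnegative $O(1)$ function with convex superlevel sets.*

*Proof.* Dilate by $1/\ell$ along $\omega$ and by $1/h$ across it. The dual of the dilated lattice consists of the vectors $(\ell/h)(k\cdot\omega)\omega+k-(k\cdot\omega)\omega$. Each nonzero one has length at least $N$: use (2.4) if $|k|\le N$, and $\ell\ge h$ otherwise.

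By the transference theorem [1], the covering radius of a lattice in $\mathbb R^3$ times the length of its shortest nonzero dual vector is bounded by an absolute constant. The Voronoi cells thus have diameter $O(1/N)$. By convexity, those meeting the boundary of the dilated set have total volume $O(1/N)$. On the interior cells, $\chi$ oscillates by $O(1/N)$. Undoing the dilation proves the estimate. Integrating over superlevel sets proves the last claim. ∎

## 3. The spectrum of the unmatched pair

Assumption 2.1 is in force from now on. We work with $RB$, which has the same nonzero eigenvalues as $BR$, with the same algebraic multiplicities.

### 3.1. Interaction of two views

A *profile* is a bounded real function $K(\varphi,x,u)$ that is even in $u\in\mathbb R^2$, vanishes for $|u|$ large, and is continuous wherever $x-a(\varphi)$ has no zero coordinate. It defines an operator $A_K=(A_{K,\varphi})_\varphi$ from $L^2(\Omega)$ to the data space by
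$$(A_{K,\varphi}f)_p=\int_\Omega T^K_{\varphi,v_p}f,\qquad T^K_{\varphi,v}(x)=\Delta^{-2}w_\varphi(x)K\Big(\varphi,x,\frac{\pi_\varphi x-v}{\Delta}\Big).$$
The function $\Lambda$ is a profile. So is the shadow of a voxel,
$$K_R(\varphi,x,u)=\frac{\rho^2}{w_\varphi(x)}\operatorname{length}\Big(\mathcal C\cap\big(\rho t\,O^{\mathsf T}(u,0)+\mathbb R(x-a)\big)\Big).$$
It is the density of the image of the uniform measure on $\mathcal C$ under $\rho^{-1}\mathrm D\pi_\varphi(x)$. Hence
$$\widehat{K_R}(\eta)=\prod_{i=1}^3\operatorname{sinc}\big(\rho^{-1}(\mathrm D\pi_\varphi^{\mathsf T}\eta)_i\big).$$

Write $O\dot a=(\alpha,\alpha_3)$ with $\alpha\in\mathbb R^2$, and $\dot OO^{\mathsf T}=\begin{pmatrix}Z&b\\-b^{\mathsf T}&0\end{pmatrix}$ with $Z$ skew. Differentiation at fixed $x$ gives
$$V:=\partial_\varphi\pi_\varphi=Zv+b+(b\cdot v)v-\frac{\bar e_\varphi(v)}t,\qquad \bar e_\varphi(v)=\alpha-\alpha_3v.\tag{3.1}$$
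Set $e=\partial_tV=\bar e_\varphi/t^2$. Assumption 2.1(ii) gives $|e|\asymp1$ near $\Omega$.

We denote by $\delta$ the distance in $I$ between two views $\varphi,\psi$. As a function of the coordinates of view $\varphi$,
$$\pi_\psi=v+(\psi-\varphi)V+O(\delta^2)\quad\text{in }C^2.\tag{3.2}$$
For $h\le\delta\ll1$, a tube of view $\varphi$ therefore meets $O(\delta/h)$ tubes of view $\psi$, each along a length $O(h/\delta)$.

**Lemma 3.1.** *For all views and fixed profiles $K,K'$, the squared HS norms of $R_\varphi B_\psi$ and $A_{K,\varphi}A_{K',\psi}^*$ are $O\big(h^{-1}(\delta+h)^{-1}\big)$.*

*Proof.* Either kernel at $(p,q)$ is $O(h^{-4})$ times the volume of the intersection of the two tubes. The squared norm is thus $O(h^{-4})$ times the measure of the pairs $(x,x')$ whose projections are $O(h)$-close in both views.

For fixed $x$, these $x'$ fill a volume $O(h^2\min\{1,h/\sin\theta\})$, where $\theta$ is the angle between the two rays through $x$. Moreover, $\sin\theta\gtrsim\delta\operatorname{dist}(x,l)$, where $l$ is the line joining the sources. The result follows because $1/\operatorname{dist}(\cdot,l)$ is locally integrable in $\mathbb R^3$, uniformly in $l$. ∎

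**Lemma 3.2.** *If $\delta\to0$ and $\delta/h\to\infty$, then, uniformly in $\varphi$,*
$$h\delta\,\|R_\varphi B_\psi-A_{K_R,\varphi}A_{\Lambda,\psi}^*\|_{\rm HS}^2\to0.$$

*Proof.* Both kernels are $O(1/(h\delta))$. Each of the $O(h^{-2})$ nonzero rows has $O(\delta/h)$ nonzero entries.

Fix $N$ and discard the rays $p$ whose direction $\omega_p$ satisfies $|k\cdot\omega_p|<N^{-4}$ for some integer vector $0<|k|\le N$. They lie in $O(N^3)$ detector strips of width $O(N^{-4})$. They therefore contribute $O(1/N)+o(1)$ to the quantity in the statement.

For the other rays, (2.4) eventually holds with $\ell=h/\delta$. Lemma 2.2, with $\chi=h^2T^B_{\psi,q}$ and the multiplier $h^2T^R_{\varphi,p}$, gives
$$h^3\sum_jT^R_{\varphi,p}(x_j)T^B_{\psi,q}(x_j)=\int_\Omega T^R_{\varphi,p}T^B_{\psi,q}+O\Big(\frac1{Nh\delta}\Big).$$
Finally, $h^2T^R_{\varphi,p}(x)$ and $h^2T^{K_R}_{\varphi,v_p}(x)$ are the lengths of chords of $\mathcal C$ along two lines through a common point, with directions $O(h)$ apart. The coordinates of $\omega_p$ are at least $N^{-4}$ in modulus, so these lengths differ by $o(1)$. The upper limit is thus $O(1/N)$, and $N$ is arbitrary. ∎

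Equip $I\times\Omega\times\mathbb R$ with the measure $d\mu=w_\varphi^4t^2\,d\varphi\,dx\,d\nu$. For a profile $K$, set
$$\widetilde K(\varphi,x,\nu)=\widehat K(\varphi,x,\nu e^\perp).$$

**Lemma 3.3.** *Let $K_1,\dots,K_4$ be profiles. If $\delta\to0$ and $\delta/h\to\infty$, then, uniformly in $\varphi$,*
$$\Delta\delta\,\big\langle A_{K_1,\varphi}A_{K_2,\psi}^*,A_{K_3,\varphi}A_{K_4,\psi}^*\big\rangle_{\rm HS}=\int_\Omega\int_{\mathbb R}\widetilde K_1\widetilde K_2\widetilde K_3\widetilde K_4\,w_\varphi^4t^2\,d\nu\,dx+o(1).$$
*The integral is continuous in $\varphi$.*

*Proof.* By compactness, we may argue along a sequence for which $\varphi$ converges. The inner product equals
$$\iint_{\Omega^2}\Big(\Delta^2\sum_pT^{K_1}_{\varphi,v_p}(x)T^{K_3}_{\varphi,v_p}(x')\Big)\Big(\Delta^2\sum_qT^{K_2}_{\psi,v_q}(x)T^{K_4}_{\psi,v_q}(x')\Big)dx'dx.$$
If $x$ has coordinates $(v,t)$, write those of $x'$ as $(v+\Delta u,\ t+r\Delta/(\psi-\varphi))$. On the support, $(u,r)$ is bounded, and (3.2) gives
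$$\pi_\psi x'-\pi_\psi x=\Delta(u+re+o(1)),\qquad dx'=(t^2+o(1))\,\Delta^3\delta^{-1}du\,dr.\tag{3.3}$$
By dominated convergence, the left side of the statement is
$$\int_\Omega w_\varphi^4t^2\,\Phi\Big(x,\frac{\pi_\varphi x}\Delta-o_\varphi,\frac{\pi_\psi x}\Delta-o_\psi\Big)dx+o(1).$$
Here, with $e$ and the profiles evaluated at $x$ and the limiting view,
$$\Phi(x,z,z')=\iint\sum_{p,q}K_1(z-p)K_3(z+u-p)K_2(z'-q)K_4(z'+u+re-q)\,du\,dr.$$

We claim that $\Phi$ may be replaced by its mean over $(z,z')$. It is bounded and, for almost every $x$, continuous and $\mathbb Z^4$-periodic. By Fejér approximation, it suffices to show that
$$\exp\big(2\pi i\,(k\cdot\pi_\varphi+k'\cdot\pi_\psi)/\Delta\big)$$
tends to zero weakly against $L^1(\Omega)$ for each integer pair $(k,k')\ne0$.

If $k+k'\neq0$, the phase is $1/\Delta$ times a function converging in $C^2$ to $(k+k')\cdot v$. If $k+k'=0$, it is $\pm\delta/\Delta$ times a function converging in $C^2$ to $k'\cdot V$. The latter is not constant. Otherwise, the quadratic term in (3.1) would force $b=0$, and the linear term independent of $t$ would force $Z=0$, contradicting $\dot O\ne0$. In both cases the limit is analytic and nonconstant, so its critical set is closed and null. Integration by parts against smooth functions supported off that set, followed by density, proves the claim.

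The mean of $\Phi$ is $\int(K_1*K_2*K_3*K_4)(re)\,dr$. By the Fourier slice identity, it equals $\int\widetilde K_1\widetilde K_2\widetilde K_3\widetilde K_4\,d\nu$. Dominated convergence in the first expression gives continuity in $\varphi$. ∎

Define
$$E_h=\frac2\Delta\log\frac1h,\qquad \Xi=\widetilde{K_R}\,\widetilde\Lambda\in L^2(\mu),\qquad m=\sqrt{\log(1/h)}.$$

**Proposition 3.4.** *As $h\to0$, we have $\|RB-A_{K_R}A_\Lambda^*\|_{\rm HS}^2=o(E_h)$ and*
$$E_h^{-1}\big\langle A_{K_1}A_{K_2}^*,A_{K_3}A_{K_4}^*\big\rangle_{\rm HS}\to\int\widetilde K_1\widetilde K_2\widetilde K_3\widetilde K_4\,d\mu.\tag{3.4}$$

*Proof.* Each HS inner product is $Q^{-2}$ times the sum of those for pairs of views. By Lemma 3.1 and $Q\gtrsim1/h$, the pairs with $\delta<mh$ or $\delta>1/m$ contribute $O(h^{-1}\log m)=o(E_h)$. Lemmas 3.2 and 3.3 apply to the others. For continuous $g$, the sum $Q^{-2}\sum g(\varphi)/\delta$ over these pairs is $2\log(1/h)\big(\int_Ig+o(1)\big)$. ∎

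### 3.2. Eigenvalues in the left half-plane

**Theorem 3.5.** *Under Assumption 2.1, the eigenvalues $\lambda_i$ of $BR$, counted with algebraic multiplicity, satisfy, as $h\to0$,*
$$\frac1{E_h}\sum_i(\operatorname{Re}\lambda_i)_\pm^2\to\int\Xi_\pm^2\,d\mu,\qquad \frac1{E_h}\sum_i(\operatorname{Im}\lambda_i)^2\to0.$$
*Moreover, $\int\Xi_-^2\,d\mu>0$.*

*Proof.* Let $M=RB$. The limit in (3.4) is symmetric in the four profiles, so Proposition 3.4 gives $\|M-M^*\|_{\rm HS}^2=o(E_h)$.

In a complex orthonormal basis, write $M$ as its diagonal of eigenvalues plus a strictly triangular matrix $Y$. Then
$$\|M-M^*\|_{\rm HS}^2=4\sum_i(\operatorname{Im}\lambda_i)^2+2\|Y\|_{\rm HS}^2.$$
This proves the second limit. It also shows that the Hermitian operator $H$ given by the real part of that diagonal satisfies
$$\|M-H\|_{\rm HS}^2=o(E_h).\tag{3.5}$$

Consider finite sums of profiles $g(\varphi,x)k(u)$, with $g$ continuous and compactly supported in $I\times\operatorname{int}\Omega$, and $k$ radial, smooth, and compactly supported. The corresponding $\widetilde K$ are dense among the real functions of $L^4(\mu)$ that are even in $\nu$. Indeed, $|e|\asymp1$, and each even function in $C_c^\infty(\mathbb R\setminus\{0\})$ is the radial Fourier transform of a Schwartz function, which can be truncated.

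Choose such profiles $K_\pm$ with $\widetilde K_\pm^2$ arbitrarily close to $\Xi_\pm$ in $L^2(\mu)$, and set $W_\pm=A_{K_\pm}A_{K_\pm}^*\succeq0$. The negative part $H_-$ of $H$ satisfies
$$-\langle H,W_-\rangle_{\rm HS}\le\|H_-\|_{\rm HS}\|W_-\|_{\rm HS},\qquad \|H_-\|_{\rm HS}\le\|H-W_+\|_{\rm HS}.$$
Proposition 3.4 and (3.5) now give $\|H_-\|_{\rm HS}^2/E_h\to\int\Xi_-^2d\mu$. Applying the same argument to $-H$ treats the positive part.

It remains to examine the sign of
$$\Xi=\operatorname{sinc}^2(\nu e_1)\operatorname{sinc}^2(\nu e_2)\prod_{i=1}^3\operatorname{sinc}(\nu\xi_i),\qquad \xi=\rho^{-1}\mathrm D\pi_\varphi^{\mathsf T}e^\perp\neq0.$$
Since $\mathrm D\pi_\varphi\,\dot a=te$, the vector $\xi$ is orthogonal to both $\dot a$ and $x-a$. For almost every $x$, it is therefore not parallel to a face diagonal of $\mathcal C$.

For such $x$, the function $\prod_{\xi_i\ne0}\sin(\pi\nu|\xi_i|)$ has either an odd number of factors or two factors with distinct frequencies. It is thus a nonzero trigonometric sum with mean zero, and is negative on some interval of $]0,\infty[$. On that interval, $\Xi<0$ except at isolated points. ∎

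To locate an eigenvalue farther to the left, we replace $W_-$ by a positive semidefinite operator of much smaller trace.

**Theorem 3.6.** *Under Assumption 2.1, for every $\varepsilon\in\,]0,\frac12[$ and all sufficiently small $h$, $BR$ has an eigenvalue with real part less than $-h^{1/2+\varepsilon}$.*

*Proof.* Fix $K=K_-$ as above with $\int\Xi\widetilde K^2d\mu<0$, and set $d=h^{1/2+\varepsilon}$. Define $A'$ like $A_K$, using the widened kernels
$$\int_0^1T^K_{\varphi,\,v_p+sd\,\bar e_\varphi(v_p)}\,ds.$$
These are $O(1/(hd))$ on sets of volume $O(hd)$, so $\|A'_\varphi\|_{\rm HS}^2\lesssim1/(hd)$. For each $s$, the shifted tubes have bounded overlap, so $\|A'_\varphi\|\lesssim1$.

Partition $I$ into equal arcs of length between $h^{1/2}/2$ and $h^{1/2}$. Let $W'$ retain the blocks of $A'A'^*$ whose two views lie in the same arc. Then
$$W'\succeq0,\qquad \operatorname{tr}W'\lesssim1/(hd).\tag{3.6}$$
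Let $W^\circ$ retain the blocks of $A_KA_K^*$ whose views lie in the same arc and satisfy $\delta\ge md$. We claim that $\|W'-W^\circ\|_{\rm HS}^2=o(E_h)$.

The pairs with $\delta<md$ contribute $O(md/(hd))=o(E_h)$. For the remaining pairs, set $\Gamma(v,v')=\int T^K_{\varphi,v}T^K_{\psi,v'}$. If $x$ lies on the ray $v$ and $z=(\pi_\psi x-v')/\Delta$ is bounded, then (3.3) gives
$$\Delta\delta\,\Gamma(v,v')=w_\varphi^2t^2\iint K(\varphi,x,u)K(\varphi,x,u+z+re)\,du\,dr+o(1).\tag{3.7}$$
The main term is uniformly continuous in $(x,z)$.

Now shift $v$ by $sd\,\bar e_\varphi(v)$ and $v'$ by $s'd\,\bar e_\psi(v')$, where $s,s'\in[0,1]$. At fixed depth, (3.2) shows that $\pi_\psi x-v'$ changes by $(s-s')d\,\bar e_\varphi(v)+O(\delta d)$. When the depth varies, $\pi_\psi x$ moves at speed $\asymp\delta$ in a direction within $O(\delta)$ of that of $\pm\bar e_\varphi(v)$. A depth change of size $O(d/\delta)=o(1)$ therefore cancels the shift up to $O(\delta d)=o(h)$.

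Thus (3.7) applies to the shifted rays with $(x,z)$ changed by $o(1)$. The argument is reversible, so it applies whenever either value of $\Gamma$ is nonzero. The two values differ by $o(1/(h\delta))$. For each $(s,s')$, only $O(\delta h^{-3})$ pairs $(p,q)$ are involved, so the squared HS error of the block is $o(1/(h\delta))$. Summation proves the claim.

The pairs retained in $W^\circ$ span $(\varepsilon+o(1))\log(1/h)$ units of $\log\delta$. By (3.5) and Lemmas 3.2 and 3.3,
$$\langle H,W'\rangle_{\rm HS}=\varepsilon E_h\Big(\int\Xi\widetilde K^2d\mu+o(1)\Big).$$
The left side is at least $\lambda_{\min}(H)\operatorname{tr}W'$. By (3.6), $\lambda_{\min}(H)\le-c\,\varepsilon d\log(1/h)$ for some $c>0$, which is eventually less than $-d$. ∎

**Corollary 3.7.** *In the setting of Theorem 3.6, run (2.1) with $F=G=0$, $\zeta_0=0$, and $S=\kappa\,\mathrm{Id}$, where $0\le\kappa\le h^{1/2+\varepsilon}$. For every $\tau>0$ and every $f_0$, the iterates grow exponentially for all data $y$ outside a proper affine subspace.*

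*Proof.* We have $\zeta_n=0$ for all $n$. Take a nonzero complex linear form $l$ with $l\circ BR=\lambda l$ and $\operatorname{Re}\lambda+\kappa<0$. Each step multiplies $l(f_n)-l(By)/(\lambda+\kappa)$ by $1-\tau(\lambda+\kappa)$, whose modulus exceeds one. Since $\lambda\neq0$, the form $l\circ B$ is nonzero. ∎

## 4. The scalar shift for the circular scan

Any guarantee for (2.1) that covers all convex $F$ requires $BR+S$ to be monotone. Otherwise, take $G=0$ and let $F$ be the indicator of a line on which the quadratic form is negative. The iteration is then expanding on that line.

The *circular scan* has $a=r_0(\cos\theta,\sin\theta,0)$, where $\theta=2\pi\varphi\in\,]-\pi,\pi]$ and $r_0>1$. Its detector faces the axis: $t_\theta(x)=r_0-x\cdot a/r_0$ and $v_2=x_3/t_\theta$.

**Theorem 4.1.** *For the circular scan under Assumption 2.1, there exists $\kappa_0>0$ such that, for all sufficiently small $h$, $BR+\kappa\,\mathrm{Id}$ is not monotone for any $\kappa<\kappa_0$.*

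*Proof.* For a real $k\in C_c^\infty(\mathbb R)$, define the even, compactly supported function $C_t$ by
$$\widehat{C_t}(\eta)=|\hat k(\eta)|^2\operatorname{sinc}(\eta/t)\operatorname{sinc}^2(\rho\eta).$$
Since $|\eta|^{-1/2}$ is its own Fourier transform,
$$c(t):=\int_{\mathbb R}C_t(s^2)\,ds=\frac12\int|\eta|^{-1/2}\widehat{C_t}(\eta)\,d\eta.$$
Concentrate $\hat k$ near $\pm\eta_0$, where $r_0<\eta_0<2r_0$ and $\rho\eta_0\notin\mathbb Z$. Then $c(r_0)<0$. Choose a smooth nonzero $g(v_1,t)\ge0$, supported so near $(0,r_0)$ that $c(t)<0$ on its support and the corresponding points lie inside $\Omega$.

For $J$ large and $\vartheta\in[0,\rho]$, let $f_j=\chi(x_j)$, where, in the coordinates of view $0$,
$$\chi=g(v_1,t_0)\,k\Big(\frac{x_3}{ht_0}-J-\vartheta\Big).$$
Then $\|f\|^2\lesssim h$. Label the views by $s$, where $s^2=Jr_0(1-\cos\theta)$ and $s$ has the sign of $\theta$. Fix a large $s_0$. Below, $o(1)$ refers to the limit $h\to0$ followed by $J\to\infty$.

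*Views with $|s|>s_0$.* The affine function $x_3-Jht_0$ is $O(h)$ on the support of $f$ and equals $-hs^2$ at the source. Each tube therefore meets that support along a length $O(s^{-2})$. By (2.2),
$$|\langle R_\varphi f,B_\varphi^*f\rangle|\lesssim h/s^2.\tag{4.1}$$

*Views with $|s|\le s_0$.* Along the ray $v$ of such a view, $t_0=r_0(1-\cos\theta)+\beta t_\theta$, where $\beta=\cos\theta\pm v_1\sin\theta=1+o(1)$. With $u=v_2/(\beta h)-J-\vartheta$, the argument of $k$ is
$$u-\frac{s^2}{t_0}\Big(1+\frac{u+\vartheta}J\Big).$$
Only bounded $u$ contribute, and hence only boundedly many rays in each detector column.

These rays have $|\omega_3|\asymp Jh$. Thus (2.4), with $\ell=1$ and $N$ a small multiple of $J$, holds for vertical integer vectors. For the other integer vectors, it fails on a number of columns bounded independently of $h$. Those columns contribute $o(h)$ to the inner product.

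On the remaining tubes, $\chi$ satisfies the hypotheses of Lemma 2.2, with constants depending on $s_0$. Let $b_t$ be the uniform density on $[-\frac1{2t},\frac1{2t}]$ and let $\Lambda_\rho(u)=\rho^{-1}(1-|u|/\rho)_+$. The lemma and (2.3) give
$$(R_\varphi f)_p=\langle v\rangle\int g(v_1,t)\,(k*b_t)(u-s^2/t)\,dt+o(1),$$
$$(B^*_\varphi f)_p=\langle v\rangle\int g(v_1,t)\,(k*\Lambda_\rho)(u-s^2/t)\,dt+o(1).$$
Consecutive rows are $\rho/\beta$ apart in $u$. Averaging over $\vartheta$ therefore turns the sum over rows into $\rho^{-1}\int du$, up to $o(1)$. The average of $\langle R_\varphi f,B_\varphi^*f\rangle$ is thus $h(q(s)+o(1))$, uniformly for $|s|\le s_0$, where
$$q(s)=\iiint(1+v_1^2)\,g(v_1,t)g(v_1,t')\,C_t\big(s^2(1/t-1/t')\big)\,dt\,dt'\,dv_1.$$

Integration in $s$ replaces the last factor by $c(t)|1/t-1/t'|^{-1/2}$, and the integral converges absolutely. Hence $\int_{\mathbb R}q<0$. Summing over views and using (4.1), the average of $\langle BRf,f\rangle$ over $\vartheta$ is at most
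$$\frac h{2\pi}\sqrt{\frac2{Jr_0}}\Big(\int_{-s_0}^{s_0}q+O(1/s_0)+o(1)\Big).$$
Fix $s_0$ and then $J$ so that the bracket is below a negative constant for all small $h$. For some $\vartheta$, we obtain $\langle BRf,f\rangle\le-\kappa_0\|f\|^2$ with $f\neq0$ and $\kappa_0>0$ independent of $h$. ∎

## 5. The stabilized Condat-Vũ algorithm

### 5.1. The mismatch on coarse images

We now damp essentially only the fine scales, an idea familiar from subgrid stabilization of transport equations [9]. Group the grid into cubic blocks of side $\ell=h\lceil h^{-3/4}\rceil$. Let $P$ be the orthogonal projection onto the span of the indicators of the blocks made entirely of image voxels.

**Proposition 5.1.** *We have $\|(R-B^*)P\|^2\lesssim h^{1/5}$.*

*Proof.* Fix a view and a block $U$, and set $N=h^{-1/10}$. The rays whose tubes meet $U$ occupy a detector region of diameter $O(\ell)$. On these rays, $R_\varphi1_U$ and $B_\varphi^*1_U$ are $O(\ell)$.

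For each $k$, the rays violating (2.4) lie in a strip of width $O(Nh/(|k|\ell))$. Summing over $k$, their detector cells have total area $O(N^3h)$.

For any other ray, Lemma 2.2 and (2.3) show that $(B_\varphi^*1_U)_p$ is, up to $O(\ell/N)$, an average of chord lengths of $U$ along rays $O(h)$ away. Since $|\omega_i|\ge Nh/\ell$, the ray stays within $O(h)$ of the faces of $U$ along a length $O(\ell/N)$. These chord lengths thus equal $(R_\varphi1_U)_p+O(\ell/N)$. Consequently,
$$\|(R_\varphi-B_\varphi^*)1_U\|^2\lesssim\ell^4N^{-2}+\ell^2N^3h\lesssim\ell^4h^{1/5}.$$
Each tube meets $O(1/\ell)$ blocks, and $\|1_U\|^2=\ell^3$. The Cauchy-Schwarz inequality and averaging over views complete the proof. ∎

By Proposition 5.1 and (2.2), there is a constant $C_0>0$, independent of $h$, such that
$$S=C_0\big(\mathrm{Id}-P+h^{1/5}\mathrm{Id}\big)\quad\text{satisfies}\quad\|(R-B^*)f\|^2\le\langle Sf,f\rangle\ \text{ for all } f.\tag{5.1}$$
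Applying $S$ requires only one block average.

### 5.2. Convergence and consistency

Let $F$ be proper, convex, and lower semicontinuous, let $G$ be convex and finite, and set $\mathcal J_h=F+G\circ D$. We regard images as elements of $L^2(\mathbb R^3)$. Recall that $\mathcal J_h$ *Mosco-converges* to a proper, convex, lower semicontinuous function $\mathcal J$ on $L^2(\Omega)$ when two conditions hold:

- If $f_h\rightharpoonup f$, then $\liminf\mathcal J_h(f_h)\ge\mathcal J(f)$.
- Every $z\in\operatorname{dom}\mathcal J$ is a strong limit of images $z_h$ with $\mathcal J_h(z_h)\to\mathcal J(z)$.

**Theorem 5.2.** *Suppose that Assumption 2.1 holds, let $S$ be given by (5.1), and let $y_h$ be the data.*

*(i) The operator $L=BR+S$ is strongly monotone and $\gamma$-cocoercive, with $\gamma>0$ independent of $h$. If $\tau,\sigma>0$ satisfy $\tau^{-1}-\sigma\|D\|^2>1/(2\gamma)$, the primal iterates of (2.1) converge to the unique $f^h$ such that*
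$$By_h\in Lf^h+\partial\mathcal J_h(f^h).\tag{5.2}$$

*(ii) Suppose also that $\mathcal J_h$ Mosco-converges to $\mathcal J$, that the sets $\operatorname{dom}\mathcal J_h$ are uniformly bounded in $L^2$, and that $By_h\to X^*y$ in $L^2$. Then $(f^h)$ is bounded, and each of its weak cluster points as $h\to0$ minimizes*
$$\tfrac12\|Xf-y\|^2+\mathcal J(f).\tag{5.3}$$

*Proof.* (i) By (5.1),
$$\langle Lf,f\rangle=\|Rf\|^2-\langle Rf,(R-B^*)f\rangle+\langle Sf,f\rangle\ge\tfrac12\big(\|Rf\|^2+\langle Sf,f\rangle\big).$$
Also, $\|Lf\|^2\le(\|B\|^2+\|S\|)(\|Rf\|^2+\langle Sf,f\rangle)$. These inequalities give both properties of $L$.

For a strongly monotone, $\gamma$-cocoercive product and the stated step sizes, [5, Proposition 3.5 and Corollary 3.8] give a unique primal fixed point and convergence to it. We apply these results to the forward operator $(R,S^{1/2})$ with surrogate adjoint $(B\ \ S^{1/2})$.

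(ii) If images $z_h$ converge strongly to $z$, then
$$BRz_h\to X^*Xz,\qquad Sz_h\to0.$$
By uniform boundedness, it suffices to check this for samples of a smooth $z$ supported in $\operatorname{int}\Omega$. In that case, $(R_\varphi z_h)_p=X_\varphi z(v_p)+O(h)$, interpolation adds an $O(h)$ error, and the sum over views is a Riemann sum. Moreover, $Pz_h\to z$ because $\ell\to0$.

Let $f$ be a weak cluster point of $(f^h)$. Take $z\in\operatorname{dom}\mathcal J$ and $z_h\to z$ with $\mathcal J_h(z_h)\to\mathcal J(z)$. By (5.2) and monotonicity,
$$\mathcal J_h(z_h)-\mathcal J_h(f^h)+\langle Lz_h-By_h,z_h-f^h\rangle\ge0.$$
Passing to the limit gives $\mathcal J(z)-\mathcal J(f)+\langle X^*(Xz-y),z-f\rangle\ge0$. Following Minty's argument, replace $z$ by $f+r(z-f)$, use convexity, divide by $r$, and let $r\downarrow0$. This yields $-X^*(Xf-y)\in\partial\mathcal J(f)$. ∎

**Remark 5.3.** Suppose instead that $S=\kappa_h\mathrm{Id}$ makes $BR+S$ monotone and that $\kappa_h\to\kappa$. The same proof shows that the cluster points minimize (5.3) plus $\frac\kappa2\|f\|^2$. For the circular scan, Theorem 4.1 forces $\kappa\ge\kappa_0$.

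This changes the answer even for exact data. Let $\mathcal J$ be the indicator of $\{0\le f\le1\}$, and let $y\ne0$ be the projection of a feasible image. Every minimizer of (5.3) then has zero residual. Multiplying it by $1-r$, for small $r>0$, lowers the shifted cost, so it cannot be the shifted minimizer.

## 6. Conclusion

For the cone-beam scans considered here, refinement does not remove the instability of the standard unmatched pair. A fixed positive share of the squared spectrum lies in the left half-plane. On a circular orbit, restoring monotonicity by a scalar shift leaves a bias in the continuous limit. The stabilizer (5.1) gives convergence without that bias, using the same projector and backprojector.

The results are asymptotic. They give no explicit resolution at which instability begins, and the unstable share can be small. Planar, sparse-view, and truncated scans are not covered. We also do not prove divergence in the presence of a total variation penalty, which remains a question for further work.

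## References

[1] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Math. Ann., 296 (1993), pp. 625–635.

[2] G. Barbarino and S. Serra-Capizzano, *Non-Hermitian perturbations of Hermitian matrix-sequences and applications to the spectral analysis of the numerical approximation of partial differential equations*, Numer. Linear Algebra Appl., 27 (2020), e2286.

[3] K. Bredies and R. Huber, *Convergence analysis of pixel-driven Radon and fanbeam transforms*, SIAM J. Numer. Anal., 59 (2021), pp. 1399–1432.

[4] J. Bresch, D. A. Lorenz, F. Schneppe, and M. Winkler, *Computing adjoint mismatch of linear maps*, arXiv:2503.21361, 2025.

[5] E. Chouzenoux, A. Contreras, J.-C. Pesquet, and M. Savanier, *Convergence results for primal-dual algorithms in the presence of adjoint mismatch*, SIAM J. Imaging Sci., 16 (2023), pp. 1–34.

[6] Y. Dong, P. C. Hansen, M. E. Hochstenbach, and N. A. B. Riis, *Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector*, SIAM J. Sci. Comput., 41 (2019), pp. A1822–A1839.

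[7] T. Elfving and P. C. Hansen, *Unmatched projector/backprojector pairs: Perturbation and convergence analysis*, SIAM J. Sci. Comput., 40 (2018), pp. A573–A591.

[8] D. Finch, I.-R. Lan, and G. Uhlmann, *Microlocal analysis of the X-ray transform with sources on a curve*, in Inside Out: Inverse Problems, MSRI Publ. 47, 2003.

[9] J.-L. Guermond, *Stabilization of Galerkin approximations of transport equations by subgrid modeling*, M2AN Math. Model. Numer. Anal., 33 (1999), pp. 1293–1316.

[10] R. Huber, *Convergence of ray- and pixel-driven discretization frameworks in the strong operator topology*, arXiv:2503.03069, 2025.

[11] W. Kahan, *Spectra of nearly Hermitian matrices*, Proc. Amer. Math. Soc., 48 (1975), pp. 11–17.

[12] D. A. Lorenz and F. Schneppe, *Chambolle-Pock's primal-dual method with mismatched adjoint*, arXiv:2201.04928, 2022.

[13] E. Naldi and F. Schneppe, *The influence of an adjoint mismatch on the primal-dual Douglas-Rachford method*, arXiv:2503.24141, 2025.

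[14] J.-C. Pesquet and F. Roldán, *Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems*, arXiv:2608.22687, 2026.

[15] R. L. Siddon, *Fast calculation of the exact radiological path for a three-dimensional CT array*, Med. Phys., 12 (1985), pp. 252–255.

[16] G. L. Zeng and G. T. Gullberg, *Unmatched projector/backprojector pairs in an iterative reconstruction algorithm*, IEEE Trans. Med. Imaging, 19 (2000), pp. 548–555.
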